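# Direct Search on Arbitrary Closed Sets Using Ranked Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized direct search method is described for minimizing a function with an $L$-Lipschitz gradient over an arbitrary closed subset of $R^n$. The set is known, and work on it is not counted. The objective is accessed only by asking which of two feasible points is lower. No convexity, connectedness or constraint qualification is assumed. Frames of radius $\delta$ with $\tilde O(\sqrt n)$ points on average are constructed. In all but a small expected fraction of the iterations they achieve the largest feasible decrease within that radius, up to an error $\tilde O(\sqrt n\,L\delta^2)$. From a feasible start with optimality gap at most $\Delta$, and with a bounded gradient, $\tilde O(n(1+L\Delta/\epsilon^2))$ expected comparisons yield, with any fixed confidence, a point which is $\epsilon$-stationary at a radius of order $\epsilon/(L\sqrt n)$, up to logarithms. Under an error bound on smooth constraints this is an approximate Karush-Kuhn-Tucker point. The radius is shown to be optimal up to logarithms, and so is the count when $1\lesssim L\Delta/\epsilon^2\lesssim n/\log n$. Both lower bounds hold even for methods given exact objective values at feasible points.

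**Keywords:** derivative free optimization, frame based methods, comparison oracle, degenerate constraints, evaluation complexity

## 1. Introduction

A direct search method needs trial points which are admissible, and which reveal descent whenever descent is possible. Without constraints a positive basis supplies them. With constraints the usual replacement is a set of generators for a cone of feasible directions (Lewis and Torczon, 2000; see Dzahini et al., 2024, for a survey). This paper asks how many admissible points must be compared when nothing is assumed about the shape of the feasible region.

Dennis, Price and Coope (2004) treat curved constraints with a filter and frames. They observe that a rejected frame point says nothing about the objective if it has increased the constraint violation. They therefore bend each frame, spending many constraint evaluations so that each objective comparison is informative. Their frames have at most $2n$ points because the active constraint normals are assumed to be linearly independent. That assumption cannot simply be dropped. The cone $|x_i|\le x_n$, $i<n$, has $2(n-1)$ facets and $2^{n-1}$ extreme rays. Complementarity constraints give nonconvex tangent cones, and a discrete set has no feasible directions at all. Mesh adaptive direct search (Audet and Dennis, 2006) avoids generators by using a dense set of directions, but its guarantees are asymptotic.

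Complexity bounds are known when the geometry is simple. Unconstrained direct search takes $O(n^2\epsilon^{-2})$ evaluations (Vicente, 2013), or $O(n\epsilon^{-2})$ with random directions (Gratton et al., 2015). Comparisons suffice for the latter bound (Bergou et al., 2020; see also Scheinberg and Xiong, 2026). Gratton et al. (2019) cover linear constraints, and Hough and Roberts (2022) cover convex sets using function values. The model based method of Larson et al. (2026) keeps its iterates feasible for smooth inequalities, and reaches Karush-Kuhn-Tucker (KKT) points under the Mangasarian-Fromovitz condition. Cartis et al. (2020) allow any closed set, but use derivatives.

Comparisons on arbitrary finite sets have been studied for exactly linear functions. Kane et al. (2017) infer labels from the differences of consecutively ranked points. Building on this, Cohen-Addad et al. (2025) minimize a linear function over any subset of $\{0,1\}^n$ with $\tilde O(n^2)$ comparisons.

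Curvature creates a further difficulty. On a general set, stationarity can be reached in polynomially many evaluations only at radii up to about $\epsilon/(L\sqrt n)$ (Theorem 6.2). A descent method at that radius may take $\sqrt n\,L\Delta/\epsilon^2$ steps. Even $n$ comparisons per step would then lose a factor $\sqrt n$ against the unconstrained bound. The approach taken here removes this loss. All frame points are ranked against one another, and the rankings train a metric which is carried from each frame to the next. The result is that, up to logarithms, *comparisons on an arbitrary closed set attain the $n\epsilon^{-2}$ bound of unconstrained direct search*.

The problem is

$$\min f(x)\quad\text{subject to}\quad x\in\Omega, \tag{1}$$

where $\Omega\subseteq R^n$ is closed and $\nabla f$ is $L$-Lipschitz on $R^n$. Following Cartis et al. (2020), the constraints are regarded as inexpensive, so only queries about $f$ are counted. We also use their measure of stationarity at radius $\delta$,

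$$\chi_\delta(x)=\delta^{-1}\max\{-\nabla f(x)^T(y-x):\ y\in\Omega,\ \|y-x\|\le\delta\}. \tag{2}$$

This equals $\|\nabla f(x)\|$ when $\Omega=R^n$. For fixed $x$, it tends to zero with $\delta$ exactly when the Bouligand tangent cone at $x$ contains no descent direction. Let $\psi_\delta(x)$ be the largest value of $f(x)-f(y)$ over the points $y$ in (2). Taylor's theorem gives

$$|\chi_\delta(x)-\psi_\delta(x)/\delta|\le L\delta/2. \tag{3}$$

Throughout, $C$ and $c$ are positive absolute constants which may change from line to line, and $\tilde O$ hides powers of logarithms. We write $\|d\|_W^2=d^TWd$. Inequalities between symmetric matrices are in the semidefinite order.

### 1.1. Rankings

At a frame centre $x$, trial points are written $x+\delta s$ with $\|s\|\le1$. Put

$$F(s)=\frac{f(x+\delta s)-f(x)}{L\delta^2},\qquad w=\frac{\nabla f(x)}{L\delta},\qquad\text{so that}\quad |F(s)-w^Ts|\le\tfrac12. \tag{4}$$

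The algorithm sees neither $F$ nor $w$. It sees only the total order $\preceq$ which ranks steps by $F$, with ties broken lexicographically. One comparison decides the order of two steps.

A *pairing* in a finite set $Q$ of steps is a sequence

$$a_1\prec b_1\preceq a_2\prec b_2\preceq\dots\preceq a_m\prec b_m$$

of members of $Q$, where $m\ge0$. The increments of $F$ over these pairs are non-negative, and their sum is at most the increment over any enclosing pair. The next definition asks a metric to behave similarly.

**Definition 1.1.** A positive semidefinite matrix $W$ is *$\nu$-consistent* with $Q$ if

$$\sum_{j=1}^m\|b_j-a_j\|_W^2\le2\|b-a\|_W^2+\nu m \tag{5}$$

for every pairing in $Q$ with $m\ge 1$, and all $a,b\in Q$ with $a\preceq a_1$ and $b_m\preceq b$.

These conditions are linear in $W$, and the ranking of $Q$ determines them.

## 2. The algorithm

The algorithm keeps a positive definite matrix $\Sigma$, whose target is $I+ww^T$. Its error is measured by the log-determinant divergence

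$$D(W,\Sigma)=\operatorname{tr}(\Sigma^{-1}W)-\log\det(\Sigma^{-1}W)-n\ \ge0 .$$

Each frame has an integer *width* $M$, and contains $\tilde O(M)$ points. Most frames are narrow, and may miss good steps. Occasionally a wider frame is also formed. We show that if it exposes a significant miss by a frame of width $M$, then the error of $\Sigma$ falls by at least $M$. This limits the frequency of misses, including those which are never exposed.

The parameters are $\delta>0$, $\Gamma\ge1$ and $\alpha\in(0,1)$. They determine

$$\Lambda=\log(en\Gamma),\qquad K=\lceil\sqrt n\,\rceil,\qquad B=n\big(3+\log(1+\Gamma^2)\big)\le4n\Lambda,$$

$$\ell=\max\{0,\lfloor\log_2(\alpha K/2)\rfloor\},\qquad M_j=\lceil2^{j-\ell}B\rceil,\quad j=0,\dots,\ell. \tag{6}$$

For a finite ranked set $Q$, let $\mathcal W(Q)$ be the set of matrices $W$ which are 12-consistent with $Q$ and satisfy $I\le W\le(1+\Gamma^2)I$. This set is compact and convex, and it contains $I$.

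**The algorithm**

1. Set $k=0$ and choose $x^{(0)}$.
2. If $K$ divides $k$, reset $\Sigma^{(k)}=(1+\Gamma^2)I$.
3. Choose a non-empty compact set $S^{(k)}$ of admissible steps in the unit ball.
4. Independently of the past, draw $J\in\{0,\dots,\ell\}$ with $\Pr(J\ge j)=2^{-j}$ for $j\le\ell$.
5. For $j=0,\dots,J$ form a frame $P_j\subseteq S^{(k)}$ of width $M_j$, as described in Section 3. Rank the union $Q^{(k)}$ of these frames, including the zero step if it is admissible.
6. Set $x^{(k+1)}=x^{(k)}+\delta s$, where $s$ is the lowest member of $Q^{(k)}$.
7. Let $W^{(k)}$ minimize $D(W,\Sigma^{(k)})$ over $\mathcal W(Q^{(k)})$, and set $\Sigma^{(k+1)}=W^{(k)}+I/\sqrt n$. Increment $k$ and go to Step 2.

The $K$ iterations which begin with a reset form a *cycle*. Steps 2 and 7 ensure that $I\le\Sigma^{(k)}\le3\Gamma^2I$.

For problem (1) we take $x^{(0)}\in\Omega$ and

$$S^{(k)}=\{s:\ \|s\|\le1,\ x^{(k)}+\delta s\in\Omega\}. \tag{7}$$

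The analysis up to and including Theorem 5.1 permits any sets $S^{(k)}$ determined by the earlier history. For example, at an infeasible centre one may admit the steps which do not increase a continuous constraint violation function, as a bent frame does. The following assumption is used in Section 4 and Theorem 5.1.

**Assumption 2.1.** Every iterate satisfies $\|\nabla f(x^{(k)})\|\le\Gamma L\delta$.

Several ingredients are borrowed. Log-determinant projections are used for metric learning by Davis et al. (2007), and adding a multiple of $I$ is the usual Kalman filter allowance for drift. Adapting a covariance matrix from rankings is the idea behind the evolution strategy of Hansen and Ostermeier (2001). The random level in Step 4 is modelled on multilevel simulation (Rhee and Glynn, 2015).

Section 3 constructs the frames, and Section 4 relates their failures to the metric update. Section 5 gives the convergence results and Section 6 the lower bounds.

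## 3. Ranked frames

Fix an admissible set $S$, a matrix $\Sigma$ with $I\le\Sigma\le3\Gamma^2I$, and an integer width $1\le M\le2B$.

### 3.1. Constructing a frame

For a positive semidefinite matrix $A$, let $\operatorname{tail}(A)$ be the sum of all but its $M$ largest eigenvalues. This is zero if $M\ge n$. Put

$$\lambda(A)=1+\operatorname{tail}(A)/M .$$

For a ranked list $\mathcal L$, let $\mathcal A(\mathcal L)$ be the convex hull of the matrices

$$\sum_{j=1}^m d_jd_j^T,\qquad d_j=\Sigma^{1/2}(b_j-a_j),$$

over all pairings in $\mathcal L$.

**Definition 3.1.** Let $\theta=1/200$. A point $p\in\mathcal L$ *covers* $s\in S$ if some $A\in\mathcal A(\mathcal L)$ satisfies

$$d^T\big(A+\lambda(A)I\big)^{-1}d\le\theta^2,\qquad\text{where } d=\Sigma^{1/2}(s-p). \tag{8}$$

The left side is a ridge leverage score in the sense of Cohen et al. (2017). Testing (8) requires no information about $f$ at $s$.

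**The sub-algorithm for a frame of width $M$**

Begin with the ordered partition of $S$ which has a single cell. Perform the following *sweep* $\lceil\log_2(8\Gamma)\rceil$ times.

(i) Start with an empty list $\mathcal L$, and visit the cells in order.

(ii) While the current cell has a point which no member of $\mathcal L$ covers, add one such point to $\mathcal L$ and rank it. Then assign to each $s$ in the cell a representative $r(s)\in\mathcal L$ which covers it, and go to the next cell.

(iii) After the last cell, replace the partition by the non-empty sets $r^{-1}(p)$, in increasing order of $p$.

The frame is the union of the lists from all sweeps. Free choices are made by fixed rules, so the frame is determined by $S$, $\Sigma$, $M$ and $\preceq$.

**Theorem 3.1.** *Each list has at most $CM\Lambda^2$ points. Hence the sub-algorithm terminates, and the frame has at most $CM\Lambda^3$ points.*

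**Proof:** Consider the list at any moment, and let it have $N$ points. Pair the first with the second in rank order, the third with the fourth, and so on. Number these $m=\lfloor N/2\rfloor$ pairs by the time at which their later member was added. Let $d_i$ be $\Sigma^{1/2}$ times the difference of the $i$th pair, and let $A_i=\sum_{j\le i}d_jd_j^T$. Then $\|d_i\|^2\le12\Gamma^2$.

Just before the $i$th pair was completed, $A_{i-1}$ belonged to $\mathcal A(\mathcal L)$, and the new point was not covered by its partner. Hence

$$d_i^T\big(A_{i-1}+\lambda(A_{i-1})I\big)^{-1}d_i>\theta^2. \tag{9}$$

The rest is a determinant argument of the kind used for online leverage scores (Braverman et al., 2020). The numbers $\lambda(A_{i-1})$ are non-decreasing and lie in $[1,X]$, where $X=2+12m\Gamma^2$. For a power of two $\bar\lambda$, the indices with $\bar\lambda/2\le\lambda(A_{i-1})<\bar\lambda$ form an interval $i_0,\dots,i_1$. For each of them, (9) gives

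$$\det(I+A_i/\bar\lambda)\ge(1+\theta^2/2)\det(I+A_{i-1}/\bar\lambda).$$

Therefore

$$(i_1-i_0)\log(1+\theta^2/2)\le\log\det(I+A_{i_1-1}/\bar\lambda)\le M\log X+\frac{\operatorname{tail}(A_{i_1-1})}{\bar\lambda}\le M\log X+M.$$

There are at most $1+\log_2X$ such intervals, so $m\le CM(\log^2(m+1)+\Lambda^2)$. Using $\log^2(m+1)\le C\sqrt m$ first gives $m\le C(M^2+M\Lambda^2)$. Since $M\le8n\Lambda$, it follows that $\log(m+1)\le C\Lambda$, and so $m\le CM\Lambda^2$. □

### 3.2. What a frame cannot miss

A frame built with $\Sigma$ is also accurate in every consistent metric which is close to $\Sigma$ in the following weak sense.

**Definition 3.2.** A positive definite matrix $W$ is *$M$-close* to $\Sigma$ if every eigenvalue of $\Sigma^{-1/2}W\Sigma^{-1/2}$ is at most $5M$, and at most $M$ of these eigenvalues are less than $1/8$.

**Theorem 3.2.** *Let $W$ be $M$-close to $\Sigma$, and put $V=\Sigma^{-1/2}W\Sigma^{-1/2}$. If (8) holds, then*

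$$\|s-p\|_W^2\le\theta^2\big(41\operatorname{tr}(VA)+5M\big).$$

**Proof:** Write $\lambda=\lambda(A)$ and $z=(A+\lambda I)^{-1}d$. Then $d=Az+\lambda z$ and $z^TAz+\lambda\|z\|^2\le\theta^2$. Also

$$\|Az\|_V^2\le\operatorname{tr}(VA)\,z^TAz,\qquad\|\lambda z\|_V^2\le5M\lambda\cdot\lambda\|z\|^2.$$

The triangle and Cauchy-Schwarz inequalities give

$$\|s-p\|_W^2=\|d\|_V^2\le\theta^2\big(\operatorname{tr}(VA)+5M\lambda\big).$$

Now $V\ge\Pi/8$ for an orthogonal projector $\Pi$ of rank at least $n-M$. Ky Fan's principle gives $\operatorname{tr}(\Pi A)\ge\operatorname{tail}(A)$. Hence $M\lambda=M+\operatorname{tail}(A)\le M+8\operatorname{tr}(VA)$, and the result follows. □

**Theorem 3.3.** *Let $P$ be the frame of width $M$, and let $s^*\in S$ satisfy $s^*\preceq p$ for all $p\in P$. Let $W$ be $M$-close to $\Sigma$ and 20-consistent with $P\cup\{s^*\}$. Then some $p\in P$ satisfies*

$$\|p-s^*\|_W\le C\sqrt M\,\Lambda .$$

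**Proof:** Let $N$ be the greatest length of a list, and put $\omega=\sqrt{N+M}$ and $v(s)=\|s-s^*\|_W$. Say that an ordered partition has *defect* $g\ge 0$ if

$$v(s)\le2v(s')+g\quad\text{whenever the cell of $s$ is not later than the cell of $s'$.} \tag{10}$$

Since $W\le15M\Gamma^2I$, the initial partition has defect $8\Gamma\sqrt M$. We show that a sweep turns defect $g$ into defect $g/2+6\omega$.

When $s$ receives its representative, every list point comes from a cell no later than that of $s$. For any non-empty pairing in this list, apply (5) with $a=s^*$ and $b=b_m$, and then (10). This gives

$$\sum_j\|b_j-a_j\|_W^2\le2(2v(s)+g)^2+20N.$$

The right side therefore bounds $\operatorname{tr}(VA)$ for every $A\in\mathcal A(\mathcal L)$. By Theorem 3.2,

$$\|s-r(s)\|_W^2\le\theta^2\big(82(2v(s)+g)^2+820N+5M\big)\le100\,\theta^2(2v(s)+g+3\omega)^2.$$

That is,

$$\|s-r(s)\|_W\le v(s)/10+E,\qquad E=(g+3\omega)/20. \tag{11}$$

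Now let $r(s)\preceq r(s')$. Apply (5) to the single pair $(s^*,r(s))$, enclosed by $(s^*,r(s'))$. This gives $v(r(s))\le1.5\,v(r(s'))+5$, which also holds trivially if $r(s)=s^*$. Combining it with (11) for $s$ and for $s'$ yields

$$0.9\,v(s)-E\le1.5\big(1.1\,v(s')+E\big)+5 .$$

Since $\omega\ge1$, it follows that $v(s)\le2v(s')+g/2+6\omega$, as claimed.

After $i$ sweeps the partition thus has defect $2^{-i}\,8\Gamma\sqrt M+12\omega$. At the start of the last sweep this is at most $14\omega$. Apply (11) in that sweep to $s=s^*$. Since $v(s^*)=0$, we obtain $\|s^*-r(s^*)\|_W\le\omega$. Finally, $\omega\le C\sqrt M\Lambda$ by Theorem 3.1. □

## 4. Updating the metric

At iteration $k$, let $w$ be given by (4), and put

$$U=I+ww^T,\qquad\gamma(Q)=\min\{D(W,\Sigma):\ W\in\mathcal W(Q)\}.$$

Superscripts are omitted when $k$ is fixed. We call $\gamma(Q)$ the *gain* of the finite set $Q\subseteq S$. Enlarging $Q$ adds constraints, and so cannot reduce the gain.

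**Theorem 4.1.** *For every finite $Q\subseteq S$, the matrix $ww^T$ is 8-consistent with $Q$, and $U\in\mathcal W(Q)$. The minimizer $W$ defining $\gamma(Q)$ satisfies*

$$D(U,W)\le D(U,\Sigma)-\gamma(Q). \tag{12}$$

**Proof:** Take a pairing and points $a,b$ as in (5). The increments $F(b_j)-F(a_j)$ are non-negative, and their sum is at most $F(b)-F(a)$. The same bound therefore holds for their Euclidean norm. By (4),

$$\Big(\sum_j\big(w^T(b_j-a_j)\big)^2\Big)^{1/2}\le F(b)-F(a)+\sqrt m\le|w^T(b-a)|+2\sqrt m .$$

Squaring shows that $ww^T$ is 8-consistent. The identity is 4-consistent because steps lie in the unit ball. Hence $U$ is 12-consistent, and Assumption 2.1 gives $I\le U\le(1+\Gamma^2)I$.

The last claim is the Pythagorean inequality for Bregman projections. Direct expansion gives

$$D(U,\Sigma)-D(U,W)-D(W,\Sigma)=\operatorname{tr}\big((\Sigma^{-1}-W^{-1})(U-W)\big).$$

The right side is the derivative of $D(\cdot,\Sigma)$ at its minimizer $W$ along the feasible direction $U-W$. It is therefore non-negative. □

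**Theorem 4.2.** *Every iteration has $D(U^{(k)},\Sigma^{(k)})\le B$. The gains $\gamma(Q^{(k)})$ in any one cycle sum to at most $B$.*

**Proof:** At a reset $I\le U\le\Sigma$, so $D(U,\Sigma)\le n\log(1+\Gamma^2)$. Within a cycle, let $W$ be the matrix from Step 7, and let primes denote the next iteration. The centre moves by at most $\delta$, so $\|w'-w\|\le1$. We bound the terms of

$$D(U',\Sigma')=\operatorname{tr}(\Sigma'^{-1})+w'^T\Sigma'^{-1}w'+\log\det\Sigma'-\log(1+\|w'\|^2)-n .$$

First, $\operatorname{tr}(\Sigma'^{-1})\le\operatorname{tr}(W^{-1})$. Second, for every vector $u$,

$$2u^Tw'-u^T\Sigma'u=\big(2u^Tw-u^TWu\big)+\big(2u^T(w'-w)-\|u\|^2/\sqrt n\big).$$

Maximizing over $u$ gives $w'^T\Sigma'^{-1}w'\le w^TW^{-1}w+\sqrt n$. Third, $W\ge I$ gives $\log\det\Sigma'\le\log\det W+\sqrt n$. Last, $t\mapsto\log(1+t^2)$ is 1-Lipschitz. Together with (12), these facts yield

$$D(U',\Sigma')\le D(U,W)+3\sqrt n\le D(U,\Sigma)-\gamma(Q)+3\sqrt n .$$

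This inequality is applied $K-1\le\sqrt n$ times in a cycle, which adds at most $3n$. The gain in the last iteration is at most the current value of $D(U,\Sigma)$, by (12). Both claims follow on summing. □

The next result links the two parts of the method. A point which is much lower than every point of a frame forces a gain larger than the frame's width.

**Theorem 4.3.** *Let $P$ be a frame of width $M\le2B$, and let $Q$ be finite with $P\subseteq Q\subseteq S$. If $\gamma(Q)\le M$, then*

$$\min_PF\le\min_QF+C\sqrt n\,\Lambda^{3/2}.$$

**Proof:** We have $D(W,\Sigma)=\sum_i\phi(\mu_i)$, where $\phi(\mu)=\mu-1-\log\mu\ge0$ and the $\mu_i$ are the eigenvalues of $\Sigma^{-1/2}W\Sigma^{-1/2}$. Now $\phi(\mu)>1$ for $\mu<1/8$, and $\phi(\mu)\ge\mu/2-1$ for all $\mu>0$. Thus, for any $t\ge 1$, the bound $D(W,\Sigma)\le t$ implies that every $\mu_i$ is at most $4t$, and that at most $t$ of them are below $1/8$.

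Apply this first to $U$, with $t=B$, using Theorem 4.2. It gives $ww^T\le U\le4B\Sigma$. Apply it next to the minimizer $W$ defining $\gamma(Q)$, with $t=M$. It follows that

$$\widehat W=W+\frac M{4B}\,ww^T$$

is $M$-close to $\Sigma$. By Theorem 4.1, $\widehat W$ is also 20-consistent with $Q$.

Let $s^*$ be the lowest member of $Q$. Theorem 3.3 supplies $p\in P$ with

$$\frac M{4B}\big(w^T(p-s^*)\big)^2\le\|p-s^*\|_{\widehat W}^2\le CM\Lambda^2 .$$

The width cancels. By (4), $F(p)-F(s^*)\le C\sqrt B\,\Lambda+1\le C\sqrt n\,\Lambda^{3/2}$. □

## 5. Convergence results

The first theorem applies to any sequence of admissible sets.

**Theorem 5.1.** *Let Assumption 2.1 hold. There is an absolute constant $C_1\ge1$ such that, with $\zeta=C_1\sqrt n\,\Lambda^{5/2}L\delta^2$:*

*(i) each iteration uses at most $C\sqrt n\,\Lambda^5/\alpha$ frame points and $C\sqrt n\,\Lambda^6/\alpha$ comparisons in expectation; and*

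*(ii) in each cycle, the expected number of iterations which violate*

$$f(x^{(k+1)})\le\min_{s\in S^{(k)}}f(x^{(k)}+\delta s)+\zeta \tag{13}$$

*is at most $\alpha K$.*

**Proof:** By (6), $2^{-\ell}\le4/(\alpha K)$ and $\ell+1\le C\Lambda$. The expected total width in an iteration is therefore

$$\sum_{j=0}^\ell2^{-j}M_j\le(\ell+1)2^{-\ell}B+2\le C\sqrt n\,\Lambda^2/\alpha .$$

Theorem 3.1 now bounds the expected number of points. No iteration has more than $Cn\Lambda^4$ points, so binary insertion into one sorted list costs at most $C\Lambda$ comparisons per point. This proves (i).

For (ii), condition on the history just before $J$ is drawn. This history determines all of the frames $P_0,\dots,P_\ell$, whether or not they are subsequently formed. Let $Q_j$ be the set which Step 5 would rank if $J=j$. Let $Q_{\ell+1}$ consist of $Q_\ell$ and a minimizer of $F$ over $S$. Call the iteration *regular* if

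$$\gamma(Q_{j+1})\le M_j,\qquad j=0,\dots,\ell. \tag{14}$$

The inequality for $j=\ell$ always holds, because Theorems 4.1 and 4.2 give $\gamma(Q_{\ell+1})\le D(U,\Sigma)\le B\le M_\ell$.

At a regular iteration, Theorem 4.3 applied to $P_j\subseteq Q_{j+1}$ gives

$$\min_{Q_j}F\le\min_{P_j}F\le\min_{Q_{j+1}}F+C\sqrt n\,\Lambda^{3/2}.$$

Summing over $j$ shows that even the lowest member of $Q_0$ is within $C\sqrt n\,\Lambda^{5/2}$ of $\min_SF$. Hence (13) holds for every value of $J$.

If $\ell=0$ then all iterations are regular, so let $\ell\ge1$. At an irregular iteration, (14) fails for some $j<\ell$. With probability $2^{-j-1}$ we have $J\ge j+1$, and the gain then exceeds $M_j$. The conditional expected gain is thus at least

$$2^{-j-1}M_j\ge2^{-\ell-1}B.$$

Gains are non-negative, and by Theorem 4.2 they total at most $B$ in a cycle. The expected number of irregular iterations in the cycle is therefore at most $2^{\ell+1}\le\alpha K$. □

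**Assumption 5.1.** The point $x^{(0)}$ is feasible, $f(x^{(0)})-\inf_\Omega f\le\Delta$, and $\|\nabla f(x)\|\le G$ at every $x\in\Omega$ with $f(x)\le f(x^{(0)})$.

**Theorem 5.2.** *Let $\Omega$ be any closed set, let $\nabla f$ be $L$-Lipschitz, and let Assumption 5.1 hold. Given $\epsilon>0$ and $\alpha\in(0,1/2)$, set*

$$\Gamma=\big(C_2\,n(1+G/\epsilon)\big)^2,\qquad\delta=\frac{\epsilon}{3C_1L\sqrt n\,\Lambda^{5/2}},$$

*where $C_2$ is a sufficiently large absolute constant. Run the algorithm with (7) for $T$ iterations, where $T$ is the least positive multiple of $K$ with $T\ge3\Delta/(\alpha\epsilon\delta)$. Return a point $x$ drawn uniformly from $x^{(0)},\dots,x^{(T-1)}$. Then only feasible points are compared,*

$$\Pr\big(\chi_\delta(x)\le\epsilon\big)\ge1-2\alpha,$$

*and the expected number of comparisons is at most*

$$C\,\frac{n\Lambda^9}{\alpha^2}\Big(1+\frac{L\Delta}{\epsilon^2}\Big),\qquad\text{where }\Lambda\le C\log\big(2n(1+G/\epsilon)\big).$$

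**Proof:** All frame points are feasible by (7). The zero step is always ranked, so $f(x^{(k)})$ is non-increasing.

Put $H=1+G/\epsilon$. For $C_2\ge1$ we have $\Lambda\le1+3\log(C_2nH)$. Hence $\Lambda^{5/2}\le C\,C_2nH$, with $C$ independent of $C_2$. It follows that

$$G/(L\delta)\le3C_1C\,C_2\,n^{3/2}H^2\le\Gamma$$

once $C_2\ge3C_1C$. Thus Assumption 2.1 holds. The choice of $\delta$ also gives $\zeta=\epsilon\delta/3$.

An iteration which satisfies (13) and has $\psi_\delta(x^{(k)})>2\zeta$ reduces $f$ by more than $\zeta$. There are at most $\Delta/\zeta\le\alpha T$ such iterations. By Theorem 5.1(ii), the expected number which violate (13) is at most $\alpha T$. Hence $\psi_\delta(x)\le2\zeta$ with probability at least $1-2\alpha$. In that event (3) gives

$$\chi_\delta(x)\le2\zeta/\delta+L\delta/2\le3\zeta/\delta=\epsilon .$$

Finally, $T\le K+9C_1\sqrt n\,\Lambda^{5/2}L\Delta/(\alpha\epsilon^2)$. Multiplying by the bound in Theorem 5.1(i) completes the proof. □

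A constraint qualification is needed only to express this conclusion in terms of multipliers.

**Corollary 5.1.** *Let $\Omega=\{y:c_i(y)\le0,\ i=1,\dots,q\}$, where each $\nabla c_i$ is $L_c$-Lipschitz. Let $x\in\Omega$ satisfy $\chi_\delta(x)\le\epsilon$ and $\|\nabla f(x)\|\le G$. Suppose that*

$$\operatorname{dist}(y,\Omega)\le\kappa\max_i[c_i(y)]_+\qquad\text{whenever }\|y-x\|\le\delta.$$

*Then there are multipliers $\mu_i\ge0$ with*

$$\Big\|\nabla f(x)+\sum_i\mu_i\nabla c_i(x)\Big\|+\frac2\delta\sum_i\mu_i|c_i(x)|\le2\epsilon+\frac{\kappa L_cG\delta}4 .$$

**Proof:** Let $\|d\|\le\delta/2$ and $c_i(x)+\nabla c_i(x)^Td\le0$ for all $i$. Then $c_i(x+d)\le L_c\delta^2/8$. A point $y\in\Omega$ nearest to $x+d$ therefore satisfies $\|y-x-d\|\le\min\{\|d\|,\kappa L_c\delta^2/8\}$. Thus $\|y-x\|\le\delta$, and

$$-\nabla f(x)^Td\le\epsilon\delta+\kappa L_cG\delta^2/8.$$

The linear constraints on $d$ hold at the centre of the ball, so strong duality holds with an attained multiplier vector $\mu\ge0$. The maximum of the left side then equals

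$$\frac\delta2\Big\|\nabla f(x)+\sum_i\mu_i\nabla c_i(x)\Big\|-\sum_i\mu_ic_i(x).$$

Multiplying by $2/\delta$ gives the result. □

Such an error bound holds locally under linear independence or the Mangasarian-Fromovitz condition, and globally for every feasible linear system. Equalities may be written as pairs of inequalities. The number of comparisons in Theorem 5.2 does not depend on $q$, $\kappa$ or $L_c$.

## 6. Lower bounds

In this section a *value method* is any randomized algorithm which knows $\Omega$, obtains exact values of $f$ at feasible points, and returns a feasible point. Two values determine a comparison, so lower bounds for value methods also apply to comparison methods.

We use the extension theorem of Wells (1973). Let values $f(x)$ and vectors $g(x)$ be prescribed on a closed subset of $R^n$. They are the values and gradients of a function on $R^n$ with $L$-Lipschitz gradient if, for all $x,y$ in that subset,

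$$f(y)\le f(x)+\tfrac12(g(x)+g(y))^T(y-x)+\tfrac L4\|y-x\|^2-\tfrac1{4L}\|g(y)-g(x)\|^2 .$$

In particular this holds with $L=5A$ if, for all such $x,y$,

$$|f(y)-f(x)-g(x)^T(y-x)|\le A\|y-x\|^2,\qquad\|g(y)-g(x)\|\le A\|y-x\|. \tag{15}$$

### 6.1. The number of evaluations

**Theorem 6.1.** *Let $n\ge C$ and $C\le L\Delta/\epsilon^2\le cn/\log n$. There is a compact set $\Omega\subseteq R^n$, and a family of functions with $L$-Lipschitz gradients satisfying Assumption 5.1 with $x^{(0)}=0$ and $G=12\epsilon$, with the following property. Suppose that on every member a value method returns, with probability at least $2/3$, a point with $\chi_\delta\le\epsilon$ for some $\delta\in(0,\epsilon/L]$. Then on some member it uses at least $c\,nL\Delta/\epsilon^2$ evaluations in expectation.*

**Proof:** The feasible set is an embedded tree, and the objective is the distance along the tree to a hidden leaf. Let $b=\lfloor n/4\rfloor$. The nodes are the words of length at most $R$ over $\{1,\dots,b\}$, where $R$ is fixed below.

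*Labelling the tree.* We use a tree code in the sense of Schulman (1996). Take a prime $p$ with $64b^2<p\le128b^2$, and independent uniform residues $a_0,\dots,a_{R-1}$. Give the word $u=(u_1,\dots,u_t)$ the symbol

$$\pi(u)=\sum_{i\le t}a_{t-i}u_i \pmod p.$$

Follow two paths for $m$ edges from the node where they separate. The differences of their symbols are an invertible triangular transformation of $(a_0,\dots,a_{m-1})$, and so are independent and uniform. At least $m/2$ of them vanish with probability at most $2^mp^{-m/2}$. They depend only on the differences of the letters, for which there are at most $(2b)^m$ possibilities. Since $\sum_{m\ge1}(4b/\sqrt p)^m<1$, the $a_i$ can be fixed so that more than half of the $m$ symbols always differ.

*Embedding the tree.* Choose $p$ unit vectors $\xi_0,\dots,\xi_{p-1}$ in dimension $O(\log n)$ with pairwise inner products at most $1/2$. Divide the coordinates into one depth coordinate, two letter blocks of size $b$, and $R$ symbol blocks. These fit in $R^n$ when $R\le cn/\log n$.

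Place the root at zero. The edge into a word $u$ of length $t$ is the sum of three orthogonal unit vectors:

- the depth vector $e_0$;
- its *letter vector*, which is coordinate vector $u_t$ of the letter block given by the parity of $t$; and
- the vector $\xi_{\pi(u)}$, placed in symbol block $t$.

Let $\Omega_0$ be the union of the edges, and let $\rho$ be distance along the tree, with each edge counted as length one. We claim that

$$\|z-z'\|^2\ge\min\{\rho^2,\rho\}/16,\qquad\rho=\rho(z,z'). \tag{16}$$

Write $\rho=a+2s$. Here $a$ is the difference in depth, and $s$ is the distance from the shallower point to the point where the two root paths separate. The depth coordinate contributes $a^2$ to $\|z-z'\|^2$. If $0<s<1$, the first symbol block after the separation contributes $\|s\xi-s'\xi'\|^2\ge ss'\ge s^2$, where $\xi\ne\xi'$ and $s'\ge s$. If $s\ge1$, at least $\lfloor s\rfloor/2\ge s/4$ symbol blocks contribute at least one each. Either $a\ge\rho/2$ or $s\ge\rho/4$, and (16) follows.

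*The objective.* For a leaf $u^*$ let $f_0(z)=\rho(z,u^*)$. Moving away from the root, its slope is $-1$ on the path to $u^*$ and $+1$ on all other edges. At each node, let $g$ be $e_0$ minus twice the sum of the letter vectors of the incident edges on that path. Interpolate $g$ linearly along edges.

The edges at a node have distinct letter vectors. Hence, along every edge, the inner product of $g$ with the edge vector equals the slope of $f_0$. Also $\|g\|\le3$ and $\|g(z)-g(z')\|\le6\min\{\rho,1\}$. Integrating along the tree gives

$$|f_0(z')-f_0(z)-g(z)^T(z'-z)|\le6\sqrt3\,\rho\min\{\rho,1\}.$$

By (16), condition (15) holds with an absolute constant. Thus $f_0$ extends to $R^n$ with an $L_0$-Lipschitz gradient, where $L_0\ge1$ is absolute.

Put $\sigma=4L_0\epsilon/L$ and $R=\lfloor L\Delta/(16L_0\epsilon^2)\rfloor$. Set $\Omega=\sigma\Omega_0$ and $f(x)=4\epsilon\sigma f_0(x/\sigma)$. This function has the required constants $L$, $\Delta$ and $G$. Suppose that $\rho(x/\sigma,u^*)\ge1$ and $\delta\le\epsilon/L$. Travelling an arc length $\delta$ towards the leaf reduces $f$ by $4\epsilon\delta/\sqrt3$, so (3) gives $\chi_\delta(x)>\epsilon$. A successful output therefore identifies $u^*$.

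*Counting evaluations.* Let $u^*$ be uniformly distributed, and fix the method's random choices. A value on the edge into $u$ depends on $u^*$ only through the length of the common prefix of $u$ and $u^*$. This length can be found by testing the letters of $u$ in order against those of $u^*$ which are not yet known, stopping at the first failure. Each evaluation thus causes at most one failed test. Processing a successful output in the same way reveals all of $u^*$ with no further failure.

Given the first $t-1$ letters of $u^*$, the order in which distinct candidates for letter $t$ would be tested is fixed. Complete it to an ordering of all $b$ candidates. The number $X_t$ which precede the true letter is uniform on $\{0,\dots,b-1\}$. A successful run makes at least $\sum_tX_t$ evaluations.

For $b\ge24$ we have $\Pr(X_t\le b/8)\le1/6$. If $\sum_tX_t\le bR/16$, then at least half of the $X_t$ are at most $b/8$. By Markov's inequality this has probability at most $1/3$. Averaging over the method's random choices, more than $bR/16$ evaluations are made with probability at least $1/3$. The expected number is therefore at least $bR/48$ for some $u^*$. □

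### 6.2. The radius

The next construction adapts the use of nearly orthogonal vectors in lower bounds for misspecified linear models (Du et al., 2020).

**Theorem 6.2.** *Let $n\ge2$ and $\epsilon,L,\delta>0$, and put*

$$t=\min\Big\{\frac18,\frac{L\delta}{50\epsilon}\Big\},\qquad N=\big\lfloor e^{(n-1)t^2/4}\big\rfloor.$$

*There is a finite set $\Omega$, and a family of functions with $L$-Lipschitz gradients satisfying Assumption 5.1 with $x^{(0)}=0$, $\Delta=2\epsilon\delta$ and $G=7\epsilon$, with the following property. Any value method making at most $m$ evaluations attains $\chi_\delta\le\epsilon$ with probability at most $(m+1)/N$ on some member.*

**Proof:** Hoeffding's inequality for random sign vectors gives unit vectors $u_1,\dots,u_N$, orthogonal to a unit vector $e_0$, with $|u_i^Tu_j|\le t$ for $i\ne j$. Let $\Omega$ consist of $0$ and the points $y_j=\delta(e_0+u_j)/\sqrt2$. For each $i$, prescribe

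$$f(0)=0,\qquad f(y_i)=-2\epsilon\delta,\qquad f(y_j)=2\epsilon\delta\quad(j\ne i),$$

with the same gradient $g=\sqrt2\,\epsilon(2e_0-4u_i)$ at every point.

On $\Omega$ we have $|f(y)-g^Ty|\le4t\epsilon\delta$, and squared distances between distinct points are at least $7\delta^2/8$. Hence (15) holds with $A=10t\epsilon/\delta\le L/5$.

The step from $0$ to $y_i$ shows that $\chi_\delta(0)\ge2\epsilon$. For $j\ne i$, the step from $y_j$ to $0$ shows that $\chi_\delta(y_j)\ge3\epsilon/2$. The method must therefore return $y_i$. An evaluation reveals only whether the queried point is $y_i$, so for uniformly distributed $i$ the probability of success is at most $(m+1)/N$. □

For large $n$, a polynomial number of evaluations can thus guarantee stationarity only at radii $O\big((\epsilon/L)\sqrt{\log n/n}\big)$. The radius in Theorem 5.2 is within logarithmic factors of this limit.

## 7. Summary

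Generators of tangent cones have been replaced by ranked frames, which can be built on any closed set. For an objective with a Lipschitz gradient, $\tilde O(\sqrt n)$ admissible points per iteration suffice on average to find a nearly best step in most iterations. The reason is that a significant miss, once exposed, reduces the error of the metric by at least the width of the frame which missed.

Under Assumption 5.1 this gives approximate stationarity in $\tilde O(n(1+L\Delta/\epsilon^2))$ expected comparisons of feasible points, with no constraint qualification. In the range covered by Theorem 6.1, exact objective values cannot improve the worst case count by more than logarithmic factors.

The results concern queries about the objective only. Finding an uncovered admissible step is a global problem over part of $\Omega$, and may be computationally hard. The constants and logarithmic powers are large, and no claim of practical efficiency is made. The smoothness assumed of $f$ is also stronger than the strict differentiability used by Dennis et al. (2004). Whether the same count can be attained without randomization is left open.
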